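# The Minimax Second-Order Risk of Anytime Stochastic Approximation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation estimates the minimizer of an expected loss from a stream of samples, using one stochastic gradient per sample. Averaged SGD attains the optimal leading term $\operatorname{tr}\Sigma/n$ of the mean squared error without knowing the sample size $n$. This paper determines how small the next term can be. For strongly convex objectives on $\mathbb R^d$ with a Lipschitz Hessian, its minimax order over all anytime algorithms is

$$\min\{d^{1/7}n^{-10/7},\ n^{-7/5}\}.$$

We first attain this rate by correcting averaged SGD with a small number of probing queries. This improves the term $n^{-5/4}$ of Gadat and Panloup. We next prove a matching lower bound for algorithms with unlimited memory and computation. The bounds agree up to constants for every $d$, and the rate changes at $d=n^{1/5}$. In particular, the term $n^{-3/2}$, which is known with two gradients per sample, is impossible for anytime algorithms with one, even when $d=1$.

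## 1 Introduction

*Stochastic approximation* fits a model to a data stream by evaluating one stochastic gradient on each sample and then discarding the sample (Robbins and Monro, 1951). The length of the stream is often unknown, so an estimate must be available whenever the stream stops. We call such a method *anytime*.

The underlying problem is

$$\min_{x\in\mathbb R^d} f(x),\qquad \nabla f(x)=\mathbb E\,g(x,z),$$

where $z$ is a sample from an unknown distribution. Let $x^*$ be the minimizer, and put

$$H=\nabla^2f(x^*),\qquad \Sigma=H^{-1}\,\mathbb E[g(x^*,z)g(x^*,z)^\top]\,H^{-1}.$$

The average of the iterates of stochastic gradient descent (SGD) has asymptotic covariance $\Sigma/n$ (Ruppert, 1988; Polyak and Juditsky, 1992). This is locally asymptotically minimax (Duchi and Ruan, 2021). Efficient methods are therefore compared through the exponent $r>1$ in bounds of the form

$$\mathbb E|\hat x_n-x^*|^2\le \frac{\operatorname{tr}\Sigma}{n}+\frac{C}{n^{r}}. \tag{1}$$

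Such a bound says that the method wastes at most of order $n^{2-r}$ of its $n$ samples.

For averaged SGD, Moulines and Bach (2011) obtained $r=7/6$, and Gadat and Panloup (2023) obtained $r=5/4$. ROOT-SGD reaches $r=3/2$, up to logarithms, but it evaluates each sample at two points (Li et al., 2022; Li, 2024). To our knowledge, the best exponent in the original one-gradient model has remained open. There are three questions:

1. What is the largest $r$ that an anytime algorithm can achieve?
2. Does the answer depend on the dimension?
3. Can an anytime algorithm reach $r=3/2$ without the second gradient?

In this paper we answer all three. With a dimension-free constant $C$, the best exponent is $7/5$. In a fixed dimension it is $10/7$. Both are smaller than $3/2$, and we find the exact interpolation between them.

The upper bound comes from a Newton correction to averaged SGD. In high dimension there are too few spare samples to learn $H$ accurately. We instead apply $H^{-1}$ to increments of the gradient sum, using short auxiliary runs arranged in a binary tree. The lower bound rests on a converse observation. An algorithm that is accurate at two nearby times must have applied $H^{-1}$ to the noise that arrived between them. This requires information about $H$, and acquiring that information increases the risk.

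Section 2 formulates the problem, describes the algorithm and discusses related work. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

An *algorithm* proceeds as follows. At time $n=1,2,\dots$, it chooses a query $q_n\in\mathbb R^d$, observes $g(q_n,z)$ for a fresh independent sample $z$, and reports an estimate $\hat x_n$. Queries and estimates are measurable functions of the answers received so far and of an independent random seed. There is no other restriction. The *second-order risk* is

$$\mathcal E_n=\mathbb E|\hat x_n-x^*|^2-\frac{\operatorname{tr}\Sigma}{n}.$$

Our results are expressed through

$$D_n=\min\{d^{1/7}n^{4/7},\,n^{3/5}\},\qquad \tau_n=\frac{n^2}{D_n^2}=\max\{d^{-2/7}n^{6/7},\,n^{4/5}\}.$$

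### 2.1 Averaged SGD with Probing

The algorithm uses the constants $\mu,L,\sigma,R$ of Section 3. Put $\gamma=\mu/(12L^2)$. Most samples go to a *main stream* $x_1,x_2,\dots$, which is SGD with steps $\eta_t=\gamma/\tau_t$. Let $G_t$ be the sum of its first $t$ stochastic gradients. The ideal Newton correction replaces $\sum_{s\le t}x_s$ by $\sum_{s\le t}x_s-H^{-1}G_t$.

The remaining samples, called *probes*, are used to compute an estimate $v_t$ of $H^{-1}G_t$. There are two subroutines. Every occurrence of $z$ in them is a fresh sample.

**$\mathrm{Solve}(v,k)$.** Put $j_0=\lceil4/(\mu\gamma)\rceil$ and $y_1=0$. Iterate

$$y_{j+1}=y_j-\frac{4}{\mu(j+j_0)}\big(g(y_j,z)-v\big),\qquad j=1,\dots,k,$$

and return $y_{k+1}$. This estimates $\psi(v)$, where $\psi=(\nabla f)^{-1}$. For small $v$, we have $\psi(v)-\psi(0)\approx H^{-1}v$.

**$\mathrm{Invert}(k)$, for $k\ge d$.** Put

$$\delta=(d/k)^{1/4},\qquad \mathcal V=d\,\delta^{-2}\big(\sigma+2L(2R+1)\big)^2,\qquad j_1=\lceil6\mathcal V/\mu^2\rceil .$$

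Let $\tilde x$ be the projection of $\mathrm{Solve}(0,k)$ onto $\{|x|\le R\}$. Starting from $B_1=0$, draw independent uniform unit vectors $w_j$ and iterate

$$\hat H_j=\frac d\delta\, g(\tilde x+\delta w_j,z)\,w_j^\top,\qquad B_{j+1}=B_j-\frac{2}{\mu(j+j_1)}(\hat H_jB_j-I),\qquad j=1,\dots,k.$$

Return $B_{k+1}$, an estimate of $H^{-1}$.

To schedule the probes, let $m_t$ be the largest power of two dividing $t$. Define

$$t^-=\begin{cases}t-m_t,&m_t<\tau_t,\\0,&m_t\ge\tau_t,\end{cases}\qquad h_t=\min\{m_t,\tau_t\},\qquad k_t=\Big\lfloor\frac{h_t^{3/2}}{\tau_t}\Big\rfloor .$$

When $k_t\ge1$, put $\lambda_t=k_t^{-1/4}h_t^{-1/2}$. Let $t_*$ be the smallest power of two that is at least $d^5$.

> **Algorithm 1: Averaged SGD with probing.**
> Set $x_1=G_0=v_0=0$. At stage $t=1,2,\dots$:
>
> 1. Query $g_t=g(x_t,z_t)$. Set $x_{t+1}=x_t-\eta_tg_t$ and $G_t=G_{t-1}+g_t$.
> 2. If $t<t_*$ and $k_t=0$, set $v_t=v_{t^-}$. If $t<t_*$ and $k_t\ge1$, set
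> $$v_t=v_{t^-}+\frac{\mathrm{Solve}\big(\lambda_t(G_t-G_{t^-}),k_t\big)-\mathrm{Solve}(0,k_t)}{\lambda_t}.$$
> 3. If $t\ge t_*$, first recompute $B=\mathrm{Invert}(\lceil D_t\rceil)$ when $t$ is a power of two. Then set $v_t=BG_t$.
> 4. Set $\check x_t=\frac1t\big(\sum_{s\le t}x_s-v_t\big)$.
>
> After $n$ samples in total, including probes, report $\hat x_n=\check x_t$ for the last completed stage $t$. Report $0$ if no stage is complete.

### 2.2 Related Work

The closest results are the upper bounds mentioned in the introduction. In addition, Frostig et al. (2015) matched the leading term of empirical risk minimization with a streaming variance-reduced method. Sheshukova et al. (2025) used Richardson–Romberg extrapolation, with two gradients per sample and a known horizon, to bound the root mean squared error by $(\operatorname{tr}\Sigma/n)^{1/2}+O(n^{-3/4})$.

Classical oracle lower bounds concern the leading order of the risk (Nemirovsky and Yudin, 1983; Raginsky and Rakhlin, 2011). Belomestny, Naumov and Samsonov (2026) proved sharp lower bounds for the Gaussian approximation of averaged SGD with polynomial steps. Adapting a construction of Ni and Huo, they also showed that the information in an SGD path about curvature is governed by the sum of its squared errors. A related quantity appears in our proof, where the queries are arbitrary and its size must be deduced from the risk. The tension between learning a slope and querying near a root goes back to work on adaptive design, such as Lai and Robbins (1979).

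Several ingredients of Algorithm 1 are known. Venter (1967) and Wei (1987) estimated the Jacobian from perturbed queries. Li et al. (2018) approximated Newton steps using stochastic gradients, and Agarwal et al. (2017) inverted Hessians by stochastic recursions. The estimator $\hat H_j$ is the spherical estimator of Flaxman et al. (2005), applied to $\nabla f$. The binary decomposition of running sums is familiar from private continual counting (Dwork et al., 2010; Chan et al., 2011). Our proofs use the linearization of Polyak and Juditsky (1992), resampling as in Stein's method, and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

## 3 Upper Bound for Anytime Estimation

This section bounds the risk of Algorithm 1. We begin with the assumptions.

**Assumption 3.1 (Objective).** The function $f$ is twice differentiable, $|x^*|\le R$, and for all $x,y$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M|x-y|,$$

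where $\mu>0$.

A Lipschitz condition on the Hessian is the usual requirement for bounds of the form (1). It allows the curvature at a query to differ from $H$ in proportion to the distance from $x^*$.

**Assumption 3.2 (Gradient noise).** The noise $\varepsilon(x,z)=g(x,z)-\nabla f(x)$ has mean zero, and for all $x,y$,

$$\|\varepsilon(x^*,z)\|_4\le\sigma,\qquad \|\varepsilon(x,z)-\varepsilon(y,z)\|_4\le L|x-y|.$$

The noise may depend on the query and may be unbounded, asymmetric or degenerate.

**Theorem 3.1 (Upper bound).** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies, for every $n\ge1$,*

$$\mathbb E|\hat x_n-x^*|^2\le\frac{\operatorname{tr}\Sigma}{n}+C\min\{d^{1/7}n^{-10/7},\,n^{-7/5}\},$$

*where $C$ depends only on $(\mu,L,M,\sigma,R)$.*

One can also take $D_t=t^{3/5}$, $\tau_t=t^{4/5}$ and $t_*=\infty$, regardless of the dimension. The same proof then gives the term $Cn^{-7/5}$. This version forms no matrices and stores $O(\log n)$ vectors, since it needs $(G_s,v_s)$ only for indices obtained by zeroing trailing binary digits of $t$.

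**Table 1.** Second-order terms in the mean squared error. Root mean squared error bounds have been squared, and the cited assumptions differ in detail.

| Result | Gradients per sample | Second-order term |
|---|---|---|
| Moulines and Bach (2011) | 1 | $O(n^{-7/6})$ |
| Gadat and Panloup (2023) | 1 | $O(n^{-5/4})$ |
| Sheshukova et al. (2025) | 2 | $O(n^{-5/4})$ |
| ROOT-SGD | 2 | $\tilde O(n^{-3/2})$ |
| Anytime minimax rate, $d\le n^{1/5}$ | 1 | $\Theta(d^{1/7}n^{-10/7})$ |
| Anytime minimax rate, $d\ge n^{1/5}$ | 1 | $\Theta(n^{-7/5})$ |

An informal count explains the exponents. With steps of order $1/\tau$, the iterates lie at distance $\tau^{-1/2}$ from $x^*$. Each sample can lose that fraction of its information, which wastes $n\tau^{-1/2}$ samples. We can afford the same number of probes.

The vector $G_t$ has squared length of order $\tau$ and is renewed every $\tau$ steps. With $k$ probes in its direction, $H^{-1}G_t$ can be estimated with squared error $\tau k^{-1/2}$. Probing $G_t$ directly allows $k=\sqrt\tau$. Probing all directions in advance allows $k=n\tau^{-1/2}/d$. Solving $n\tau^{-1/2}=\tau k^{-1/2}$ gives the two regimes.

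This count omits the covariance between the error of the correction and the leading noise term. Cauchy–Schwarz is too weak to control it. The proof uses a cancellation instead: the coefficients of the noise in the linear part of $G_t$ sum to $O(1)$, although their norms can sum to order $\tau_t$.

## 4 Lower Bound for Anytime Estimation

We now show that Theorem 3.1 cannot be improved. Let $\mathcal P_d$ be the class of instances on $\mathbb R^d$ satisfying Assumptions 3.1 and 3.2 with $(\mu,L,M,\sigma,R)=(1/2,2,1,2,1)$.

**Theorem 4.1 (Lower bound).** *There are absolute constants $c>0$ and $N_*$ such that, for all $d\ge1$, $n_0\ge1$ and $N\ge N_*$, every algorithm satisfies*

$$\max_{n_0\le n\le n_0+N}\ \sup_{\mathcal P_d}\ n^2\mathcal E_n\ \ge\ c\,D_N .$$

*This holds even if the algorithm knows $n_0$ and $N$, and the noise is additive Gaussian with a known covariance.*

Taking $n_0=N$ and applying Theorem 3.1 gives the minimax rate.

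**Corollary 4.1.** *Uniformly over $d\ge1$ and $N\ge N_*$,*

$$\inf_{\text{algorithms}}\ \max_{N\le n\le2N}\ \sup_{\mathcal P_d}\ \mathcal E_n\ \asymp\ \min\{d^{1/7}N^{-10/7},\,N^{-7/5}\}.$$

Theorem 4.1 has two further consequences. First, no anytime algorithm with one gradient per sample achieves (1) with $r>10/7$, even on $\mathcal P_1$. The exponent $3/2$ of ROOT-SGD is therefore out of reach in this model.

Second, approximate knowledge of the horizon does not remove the obstruction. If $\sup_{\mathcal P_d}\mathcal E_n=O(n^{-3/2})$ throughout $[n_0,n_0+N]$ with $N\le n_0$, then $N^{4/7}=O(n_0^{1/2})$. So the horizon must be known to within $O(n_0^{7/8})$ samples.

The hard objectives are quadratics with three perturbations. The first lowers the curvature away from $x^*$, which limits the total distance of the queries from $x^*$. The second adds an unknown offset to distant gradients, which limits probing. The third hides a random symmetric matrix in the Hessian near $x^*$.

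## 5 Conclusion and Future Work

We have determined the minimax second-order risk of anytime stochastic approximation with one gradient per sample. The number of wasted samples is of order $\min\{d^{1/7}n^{4/7},n^{3/5}\}$. Below $d=n^{1/5}$, this rate is attained by learning the inverse Hessian. Above it, the rate is attained by probing only the directions that the gradient sum visits.

Some questions remain. Our algorithm uses bounds on the problem constants, and we have not optimized the dependence on the condition number. The lower bound uses a Hessian that is Lipschitz but not differentiable at $x^*$, so smoother classes may have larger exponents. It would also be useful to know whether the low-dimensional rate can be attained without storing a matrix.

---

# Supplementary Material

## A Proofs for the Upper Bound

In this appendix, $C$ depends only on $(\mu,L,M,\sigma,R)$ and may change from line to line.

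### A.1 Main Proof

The assignment of samples to the main stream and to the probes is deterministic. Hence the main samples $z_1,z_2,\dots$ are i.i.d. and independent of the samples and directions drawn by the subroutines.

For $s\le t$, the definitions give

$$t^{4/5}\le\tau_t\le t^{6/7},\qquad 1\le\frac{\tau_t}{\tau_s}\le\Big(\frac ts\Big)^{6/7},\qquad \Big(\frac ts\Big)^{4/7}\le\frac{D_t}{D_s}\le\Big(\frac ts\Big)^{3/5}. \tag{A.1}$$

The mean of $(t/s)^{3/7}$ over the last $h$ indices $s\le t$ is at most its mean over all $s\le t$, which is at most $7/4$. Therefore

$$\sum_{s=t-h+1}^t\tau_s^{-1/2}\le2h\,\tau_t^{-1/2}\qquad(1\le h\le t). \tag{A.2}$$

Put

$$u_t=x_t-x^*,\qquad \xi_t=\varepsilon(x^*,z_t),\qquad \zeta_t=\varepsilon(x_t,z_t)-\xi_t,\qquad r(u)=\nabla f(x^*+u)-Hu.$$

Then $g_t=Hu_t+r(u_t)+\xi_t+\zeta_t$. Also $r(0)=0$ and $|r(u)-r(u')|\le M(|u|+|u'|)|u-u'|$. Summing over the main stream gives

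$$t(\check x_t-x^*)=-(Y_t+\mathcal T_1+\mathcal T_2),$$

where

$$Y_t=H^{-1}\sum_{s\le t}\xi_s,\qquad \mathcal T_1=H^{-1}\sum_{s\le t}\big(r(u_s)+\zeta_s\big),\qquad \mathcal T_2=v_t-H^{-1}G_t .$$

We have $\mathbb E|Y_t|^2=t\operatorname{tr}\Sigma$. Parts 1–3 below prove

$$\|\mathcal T_i\|_2^2+|\mathbb E\langle Y_t,\mathcal T_i\rangle|\le CD_t\qquad(i=1,2), \tag{A.3}$$

and Part 4 accounts for the samples spent on probes.

A *linear statistic* is a sum $V=\sum_{i\le t}Q_i\xi_i$ with specified deterministic matrices $Q_i$. Define

$$N_0(V)=\Big\|\sum_iQ_i\Big\|,\qquad N_1(V)=\sum_i\|Q_i\|,\qquad N_2(V)=\Big(\sum_i\|Q_i\|^2\Big)^{1/2}.$$

Each is a seminorm of the coefficient array. The linear counterparts of $u_t$ and $G_t$ are

$$\ell_1=0,\qquad \ell_{t+1}=(I-\eta_tH)\ell_t-\eta_t\xi_t,\qquad \tilde G_t=\sum_{s\le t}(H\ell_s+\xi_s).$$

**Lemma A.1 (Main stream).**

*(i) For all $t\ge1$,*

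$$\|u_t\|_4+N_2(\ell_t)\le C\tau_t^{-1/2},\qquad N_1(\ell_t)\le C,\qquad \|u_t-\ell_t\|_2\le C\tau_t^{-1}.$$

*(ii) Suppose that either $t'=0$ and $h=\tau_t$, or $1\le h=t-t'\le\tau_t$. Then $U=G_t-G_{t'}$ and $V=\tilde G_t-\tilde G_{t'}$ satisfy*

$$\|U\|_4+N_2(V)\le C\sqrt h,\quad N_1(V)\le Ch,\quad N_0(V)\le C,\quad \|U-V\|_2\le C\log(2t).$$

**Lemma A.2 (Covariance with the leading term).** *Let $V$ be a linear statistic of $\xi_1,\dots,\xi_t$, and let $U\in L^4$. Suppose that $\Psi:\mathbb R^d\to\mathbb R^d$ satisfies*

$$|\Psi(v)-\Psi(v')|\le(K_0+K_1|v|+K_1|v'|)\,|v-v'|.$$

*Put $K=K_0+K_1(\|U\|_4+N_2(V))$. Then*

$$|\mathbb E\langle Y_t,\Psi(U)\rangle|\le CK\big(\sqrt t\,\|U-V\|_2+N_1(V)\big). \tag{A.4}$$

*If in addition $\Psi$ has a $K_1$-Lipschitz Jacobian, then*

$$|\mathbb E\langle Y_t,\Psi(U)\rangle|\le CK\big(\sqrt t\,\|U-V\|_2+N_0(V)\big)+CK_1N_2(V)^2. \tag{A.5}$$

**Lemma A.3 (Solve).** *For deterministic $v$, let $e_k(v)=\mathrm{Solve}(v,k)-\psi(v)$. Couple different inputs by giving them the same samples. Then*

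$$\|e_k(v)\|_2\le\frac{C(1+|v|)}{\sqrt k},\qquad \|e_k(v)-e_k(v')\|_2\le\frac{C(1+|v|+|v'|)}{\sqrt k}\,|v-v'|.$$

This coupling is used only in the analysis.

**Lemma A.4 (Invert).** *If $B=\mathrm{Invert}(k)$, then $\|(B-H^{-1})v\|_2\le C(d/k)^{1/4}|v|$ for every deterministic $v$.*

**Part 1: The linearization error.** The $\zeta_s$ are martingale differences with $\|\zeta_s\|_2\le L\|u_s\|_2$. Lemma A.1(i) and (A.1) give

$$\|\mathcal T_1\|_2\le C\sum_{s\le t}\tau_s^{-1}+C\Big(\sum_{s\le t}\tau_s^{-1}\Big)^{1/2}\le Ct^{1/5}.$$

Its square is at most $CD_t$, because $D_t\ge t^{4/7}$.

By martingale orthogonality,

$$|\mathbb E\langle Y_t,H^{-1}\zeta_s\rangle|=|\mathbb E\langle H^{-1}\xi_s,H^{-1}\zeta_s\rangle|\le C\tau_s^{-1/2}.$$

Applying (A.4) to $\Psi=H^{-1}r$, $U=u_s$ and $V=\ell_s$ gives

$$|\mathbb E\langle Y_t,H^{-1}r(u_s)\rangle|\le C\sqrt t\,\tau_s^{-3/2}+C\tau_s^{-1/2}.$$

We have $\sum_s\tau_s^{-3/2}\le\sum_ss^{-6/5}<\infty$, and $\sum_{s\le t}\tau_s^{-1/2}\le2D_t$ by (A.2). Summing over $s$ proves (A.3) for $i=1$.

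**Part 2: The correction for $t<t_*$.** Here $t<2d^5$, so $\tau_t\le2t^{4/5}$ and $D_t\ge t^{3/5}/2$.

Let $\mathcal C$ be the set of positive indices in the chain $t,t^-,(t^-)^-,\dots$. For $s\in\mathcal C$, put

$$U_s=G_s-G_{s^-},\qquad V_s=\tilde G_s-\tilde G_{s^-},\qquad E_s=v_s-v_{s^-}-H^{-1}U_s.$$

Then $\mathcal T_2=\sum_{s\in\mathcal C}E_s$, and Lemma A.1(ii) applies to $(U_s,V_s)$ with $h=h_s$.

Along the chain, $m_s$ at least doubles at each step. Moreover, $h_s\le\tau_t$, and $h_s=m_s$ except possibly at the last index. Thus

$$|\mathcal C|\le1+\log_2t,\qquad \sum_{s\in\mathcal C}h_s^{a}\le C\tau_t^{a}\quad\text{for }a\in\{1/8,1/4\}. \tag{A.6}$$

We claim that every $s\in\mathcal C$ satisfies

$$\|E_s\|_2\le Ch_s^{1/8}\tau_t^{1/4},\qquad |\mathbb E\langle Y_t,E_s\rangle|\le C\sqrt t\log(2t)+Ch_s^{1/4}\tau_t^{1/2}. \tag{A.7}$$

If $k_s=0$, then $E_s=-H^{-1}U_s$ and $h_s^{3/2}<\tau_s$. The first bound follows from $\sqrt{h_s}\le h_s^{1/8}\tau_s^{1/4}$. The second follows from (A.5) with $K_1=0$.

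Suppose that $k_s\ge1$, and drop the subscript from $k,h,\lambda$. The Jacobian of $\psi$ is $\nabla^2f(\psi(v))^{-1}$, which is $M\mu^{-3}$-Lipschitz. Hence

$$\Psi(v)=\lambda^{-1}\big(\psi(\lambda v)-\psi(0)\big)-H^{-1}v$$

vanishes at zero together with its Jacobian, and that Jacobian is $C\lambda$-Lipschitz. With $e_k'$ denoting the error of the second call to Solve,

$$E_s=\Psi(U_s)+\lambda^{-1}\big(e_k(\lambda U_s)-e_k'(0)\big).$$

Condition on the main stream and use Lemma A.3. Since $\lambda\sqrt h\le1$ and $k\ge h^{3/2}/(2\tau_s)$,

$$\|E_s\|_2\le C\lambda h+\frac{C}{\lambda\sqrt k}\le C\sqrt h\,k^{-1/4}\le Ch^{1/8}\tau_s^{1/4}.$$

The conditional mean of $E_s$ given the main stream is $\Psi(U_s)+\Phi(U_s)$, where

$$\Phi(v)=\lambda^{-1}\mathbb E[e_k(\lambda v)-e_k(0)].$$

Apply (A.5) to $\Psi$, with $K_0=0$ and $K_1=C\lambda$. This gives

$$|\mathbb E\langle Y_t,\Psi(U_s)\rangle|\le C\sqrt t\log(2t)+C\lambda h\le C\sqrt t\log(2t).$$

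By Lemma A.3, (A.4) applies to $\Phi$ with $K_0=Ck^{-1/2}$ and $K_1=C\lambda k^{-1/2}$. This gives

$$|\mathbb E\langle Y_t,\Phi(U_s)\rangle|\le C\sqrt t\log(2t)+Chk^{-1/2}.$$

Since $hk^{-1/2}\le Ch^{1/4}\tau_s^{1/2}$, the claim (A.7) follows.

Summing (A.7) with the help of (A.6) yields

$$\|\mathcal T_2\|_2^2+|\mathbb E\langle Y_t,\mathcal T_2\rangle|\le C\tau_t^{3/4}+C\sqrt t\log^2(2t)\le CD_t .$$

**Part 3: The correction for $t\ge t_*$.** Let $T$ be the power of two with $T\le t<2T$. Since $T\ge d^5$, we have $D_T\ge d$ and $D_T^{7/2}=T^2\sqrt d$. The matrix $B$ is independent of the main stream. Lemmas A.1 and A.4 give

$$\|\mathcal T_2\|_2^2\le C\sqrt{d/D_T}\;\tau_t\le C\sqrt d\,T^2D_T^{-5/2}=CD_T\le CD_t.$$

The conditional mean of $\mathcal T_2$ is $(\mathbb EB-H^{-1})G_t$, and $\|\mathbb EB-H^{-1}\|\le C$ by Lemma A.4. Thus (A.5) with $K_1=0$ gives

$$|\mathbb E\langle Y_t,\mathcal T_2\rangle|\le C\sqrt t\log(2t)\le CD_t.$$

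This completes the proof of (A.3). Consequently,

$$\mathbb E|\check x_t-x^*|^2\le\frac{\operatorname{tr}\Sigma}{t}+\frac{CD_t}{t^2}. \tag{A.8}$$

**Part 4: Counting the probes.** Let $T$ be a power of two. If $T<t_*$, at most $T/m$ indices $s\in[T,2T)$ have $m_s=m$. These stages therefore use at most

$$\sum_{m=1,2,4,\dots}\frac{2T}{m}\cdot\frac{\min\{m,2\tau_T\}^{3/2}}{\tau_T}\le\frac{CT}{\sqrt{\tau_T}}=CD_T$$

probes. If $T\ge t_*$, they use $2\lceil D_T\rceil$ probes. By (A.1), stages $1,\dots,t$ use at most $CD_t$ probes in total.

Let $t$ be the last stage completed after $n$ samples. If $t\ge1$, then $0\le n-t\le1+CD_{t+1}\le CD_t$, and so $n\le Ct$. It follows that

$$\frac1t-\frac1n\le\frac{CD_n}{n^2},\qquad \frac{D_t}{t^2}\le\frac{CD_n}{n^2}.$$

Since $\operatorname{tr}\Sigma\le\sigma^2/\mu^2$, (A.8) gives $\mathcal E_n\le CD_n/n^2$. If no stage is complete, then $n\le C$ and the squared error is at most $R^2$. This proves Theorem 3.1. ∎

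### A.2 Elementary Inequalities

If $\mathbb E[Z\mid X]=0$ and $q\in\{2,4\}$, then

$$\|X+Z\|_q^2\le\|X\|_q^2+3\|Z\|_q^2. \tag{A.9}$$

This is the standard smoothness property of $L^q$ (Pinelis, 1994). For $q=2$ it follows from orthogonality. For $q=4$, put $\phi(s)=(a+\mathbb E|X+sZ|^4)^{1/2}$ with $a>0$. Then $\phi'(0)=0$ and

$$\phi''(s)\le 6\,\mathbb E\big[|X+sZ|^2|Z|^2\big]/\phi(s)\le6\|Z\|_4^2.$$

Integrate twice and let $a\downarrow0$.

Next consider a step $w^+=(I-\eta A)w+\eta\rho+\eta\nu$ with $0<\eta\le\gamma$. Suppose that $w,A,\rho$ are determined by the past and that $\mu I\preceq A\preceq LI$. Suppose also that $\nu$ has conditional mean zero and $\|\nu\|_q\le L\|w\|_q+\beta$. Convexity of the square gives

$$\|(I-\eta A)w+\eta\rho\|_q^2\le(1-\eta\mu)\|w\|_q^2+\frac\eta\mu\|\rho\|_q^2.$$

Using (A.9) and $6\eta L^2\le\mu/2$, we obtain

$$\|w^+\|_q^2\le\Big(1-\frac{\eta\mu}2\Big)\|w\|_q^2+\frac\eta\mu\|\rho\|_q^2+6\eta^2\beta^2. \tag{A.10}$$

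Finally, for a nonnegative sequence $(a_j)$ and $j'\ge1$, induction gives

$$a_{j+1}\le\Big(1-\frac2{j+j'}\Big)a_j+\frac K{(j+j')^2}\ \ \text{for all }j\quad\Longrightarrow\quad a_j\le\frac{\max\{K,(1+j')a_1\}}{j+j'}. \tag{A.11}$$

### A.3 Proof of Lemma A.1

Put $c_0=\gamma\mu/2$. Suppose that a nonnegative sequence satisfies $a_1\le C$ and

$$a_{t+1}\le(1-c_0/\tau_t)a_t+C\tau_t^{-1-j},\qquad j\in\{1,2\}. \tag{A.12}$$

By (A.1), $b_t=\tau_t^ja_t$ satisfies

$$b_{t+1}\le(1+3/t)\big[(1-c_0/\tau_t)b_t+C/\tau_t\big].$$

Since $\tau_t/t\le t^{-1/7}$, we have $3/t\le c_0/(2\tau_t)$ beyond an index depending only on $c_0$. From then on, $b_{t+1}\le(1-c_0/(2\tau_t))b_t+C/\tau_t$. Thus $b_t\le C$, and (A.12) implies $a_t\le C\tau_t^{-j}$.

*Proof of (i).* Write $\nabla f(x_t)=A_tu_t$, where $A_t$ is the mean Hessian on the segment from $x^*$ to $x_t$. Inequality (A.10), with $\rho=0$ and $\beta=\sigma$, shows that $\|u_t\|_4^2$ satisfies (A.12) with $j=1$.

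The recursion for $\ell_t$ gives

$$N_1(\ell_{t+1})\le(1-\eta_t\mu)N_1(\ell_t)+\eta_t,\qquad N_2(\ell_{t+1})^2\le(1-\eta_t\mu)N_2(\ell_t)^2+\eta_t^2.$$

Hence $N_1(\ell_t)\le1/\mu$ and $N_2(\ell_t)^2\le C/\tau_t$.

For $w=u_t-\ell_t$, apply (A.10) with $q=2$, $A=H$, $\rho=-r(u_t)$, $\nu=-\zeta_t$ and $\beta=L\|u_t\|_2$. This shows that $\|u_t-\ell_t\|_2^2$ satisfies (A.12) with $j=2$.

*Proof of (ii).* Set $\tau_0=0$. Since $g_s=\tau_s(u_s-u_{s+1})/\gamma$, summation by parts gives

$$\gamma G_t=\sum_{s\le t}(\tau_s-\tau_{s-1})u_s-\tau_tu_{t+1}.$$

The same identity holds, coefficient by coefficient, for $\tilde G_t$ and $\ell_s$. We also have

$$\sum_{s\le t}\frac{\tau_s-\tau_{s-1}}{\sqrt{\tau_s}}\le2\sqrt{\tau_t},\qquad \sum_{s\le t}\frac{\tau_s-\tau_{s-1}}{\tau_s}\le1+\log\tau_t.$$

Part (i) therefore yields

$$\|G_t\|_4+N_2(\tilde G_t)\le C\sqrt{\tau_t},\qquad N_1(\tilde G_t)\le C\tau_t,\qquad \|G_t-\tilde G_t\|_2\le C\log(2t).$$

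Let $P_s$ be the sum of the coefficients of $H\ell_s+\xi_s$. The recursion for $\ell_s$ gives $P_1=I$ and $P_{s+1}=(I-\eta_sH)P_s$. Hence

$$N_0(\tilde G_t)\le\sum_{s\ge1}\exp\Big(-\mu\gamma\sum_{i<s}i^{-6/7}\Big)\le C.$$

This settles the case $t'=0$. By the triangle inequality, it also gives the bounds on $N_0(V)$ and $\|U-V\|_2$ for every $t'$.

If $h=t-t'\le\tau_t$, then $N_1(V)\le h(1+L/\mu)$. Separating the noise from the drift, and using (A.9) and (A.2), gives

$$\|U\|_4+N_2(V)\le C\sqrt h+C\sum_{s=t'+1}^t\tau_s^{-1/2}\le C\sqrt h.\qquad∎$$

### A.4 Proof of Lemma A.2

By (A.9), $\|Y_t\|_4\le C\sqrt t$ and $\|V\|_4\le CN_2(V)$. Hölder's inequality with exponents $(4,4,2)$ gives

$$|\mathbb E\langle Y_t,\Psi(U)-\Psi(V)\rangle|\le CK\sqrt t\,\|U-V\|_2.$$

Let $V^{(i)}$ be $V$ with $\xi_i$ replaced by an independent copy $\xi_i'$. The vector $\xi_i$ is centered and independent of $(V^{(i)},\xi_i')$. Therefore

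$$\mathbb E\langle Y_t,\Psi(V)\rangle=\sum_{i\le t}\mathbb E\big\langle H^{-1}\xi_i,\Psi(V)-\Psi(V^{(i)})\big\rangle. \tag{A.13}$$

Since $V-V^{(i)}=Q_i(\xi_i-\xi_i')$, the $i$th term has absolute value at most $CK\|Q_i\|$. This proves (A.4).

For (A.5), Taylor's formula gives

$$\Psi(V)-\Psi(V^{(i)})=\nabla\Psi(V^{(i)})\,Q_i(\xi_i-\xi_i')+\rho_i,\qquad |\rho_i|\le K_1\|Q_i\|^2|\xi_i-\xi_i'|^2.$$

The remainders contribute at most $CK_1N_2(V)^2$ to (A.13). The terms $\nabla\Psi(V^{(i)})Q_i\xi_i'$ contribute zero, by independence.

The matrix $J=\mathbb E\nabla\Psi(V^{(i)})=\mathbb E\nabla\Psi(V)$ does not depend on $i$, and $\|J\|\le CK$. The remaining terms therefore sum to

$$\mathbb E\Big\langle H^{-1}\xi_1,\ J\Big(\sum_iQ_i\Big)\xi_1\Big\rangle,$$

whose absolute value is at most $CKN_0(V)$. ∎

### A.5 Proof of Lemma A.3

The map $\psi$ is $1/\mu$-Lipschitz, and $\psi(0)=x^*$. Apply (A.10) to $y_j-\psi(v)$ with $q=2$, $\rho=0$ and $\beta=\sigma+L|v|/\mu$. Then (A.11) gives

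$$\|y_j-\psi(v)\|_2^2\le\frac{C(1+|v|)^2}{j+j_0}, \tag{A.14}$$

which is the first claim.

Let $y_j'$ be the coupled run with input $v'$. Put $\Delta=\psi(v)-\psi(v')$ and $w_j=y_j-y_j'-\Delta$. Let $A_j$ and $A_*$ be the mean Hessians on the segments $[y_j',y_j]$ and $[\psi(v'),\psi(v)]$. Since $v-v'=A_*\Delta$, the step with size $\eta$ reads

$$w_{j+1}=(I-\eta A_j)w_j-\eta(A_j-A_*)\Delta-\eta\big(\varepsilon(y_j,z)-\varepsilon(y_j',z)\big).$$

By the Lipschitz Hessian and (A.14),

$$\|(A_j-A_*)\Delta\|_2\le\frac{C(1+|v|+|v'|)\,|\Delta|}{\sqrt{j+j_0}}.$$

Apply (A.10) with $\beta=L|\Delta|$, and then (A.11) with $w_1=-\Delta$. The second claim follows because $|\Delta|\le|v-v'|/\mu$. ∎

### A.6 Proof of Lemma A.4

Condition on $\tilde x$. By the divergence theorem, $\mathbb E\hat H_j=\bar H$, the mean of $\nabla^2f$ over the ball of radius $\delta$ about $\tilde x$. In particular, $\mu I\preceq\bar H\preceq LI$.

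The queries $\tilde x+\delta w_j$ lie within $2R+1$ of $x^*$, and $\mathbb E\langle w_j,y\rangle^2=|y|^2/d$. Thus $\mathbb E|\hat H_jy|^2\le\mathcal V|y|^2$ for every fixed $y$.

Put $a_j=\mathbb E|B_jv-\bar H^{-1}v|^2$ and $\beta_j=2/(\mu(j+j_1))$. Since $\mathcal V\ge L^2$ and $\beta_j\le\mu/(3\mathcal V)$,

$$a_{j+1}\le(1-\beta_j\mu)^2a_j+2\beta_j^2\mathcal V\Big(a_j+\frac{|v|^2}{\mu^2}\Big)\le(1-\beta_j\mu)a_j+C\beta_j^2\mathcal V|v|^2.$$

Now (A.11), with $j_1\le C\mathcal V$, gives $a_{k+1}\le C\mathcal V|v|^2/k\le C\delta^2|v|^2$.

Finally, $\|\bar H^{-1}-H^{-1}\|\le M\mu^{-2}(|\tilde x-x^*|+\delta)$. Lemma A.3 gives $\|\tilde x-x^*\|_2\le Ck^{-1/2}\le C\delta$. Averaging over $\tilde x$ completes the proof. ∎

## B Proofs for the Lower Bound

In this appendix, $c$ and $C$ are positive absolute constants. The notation is independent of Appendix A.

### B.1 Main Proof

Put

$$p=\min\{d,\lfloor N^{1/5}\rfloor\},\quad D=p^{1/7}N^{4/7},\quad \delta=(p/D)^{1/4},\quad \tau=\lfloor N^2/D^2\rfloor,\quad J=\lfloor N/\tau\rfloor .$$

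Then $D\ge D_N/2$. From $p^5\le N$ we get $p^3\le D$ and $p\le D^2/N$. Also $\delta^2N^2/D^2=D$. These relations imply

$$D\delta^4=p,\qquad p\delta^2\le1,\qquad D\le2\delta^2\tau,\qquad J\ge p,\qquad D/J\le3\sqrt\tau. \tag{B.1}$$

Moreover, $\delta\le D^{-1/6}\to0$ as $N\to\infty$, uniformly in $d$.

It suffices to work in $\mathbb R^p$. Adding $d-p$ noiseless coordinates with objective $\frac12|x|^2$ leaves $\operatorname{tr}\Sigma$ unchanged and reveals no information.

**The instances.** Let $|\theta|\le1$ and $|b|\le1$, and let $A$ be symmetric with $\|A\|\le1$. Define

$$\chi(v)=\frac1{1+|v|^2},\qquad \kappa(v)=\frac{|v|^2}2-|v|+\log(1+|v|),$$

$$F_{A,b}(v)=\tfrac12\chi(v)\langle v,Av\rangle+(1-\chi(v))\langle b,v\rangle .$$

With $u=x-\theta$, the objective and oracle are

$$f_{\theta,A,b}(x)=\tfrac12|u|^2-\lambda\delta^3\kappa(u/\delta)+\alpha\delta^3F_{A,b}(u/\delta),$$

$$g(x,\xi)=\nabla f_{\theta,A,b}(x)+\xi,\qquad \xi\sim N(0,I/p).$$

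**Lemma B.1 (Hard objectives).** *There are absolute constants $\lambda,\alpha\in(0,1)$ such that, for small $\delta$, these instances belong to $\mathcal P_p$, with $x^*=\theta$ and $H=I+\alpha\delta A$. Writing $\omega=\min\{|u|,\delta\}$, we have*

$$\tfrac\lambda4\,\omega I\preceq H-\nabla^2f_{\theta,A,b}(x)\preceq3\lambda\,\omega I. \tag{B.2}$$

*Furthermore, $\nabla f_{\theta,A,b}(x)=\nabla f_{\theta,0,0}(x)+\mathcal L(u)A+\Omega(u)b$, where the linear map $\mathcal L(u)$ and the symmetric matrix $\Omega(u)$ satisfy*

$$|\mathcal L(u)A|\le2\delta\omega\|A\|,\qquad \tfrac\alpha2\,\omega^2I\preceq\Omega(u)\preceq3\omega^2I. \tag{B.3}$$

**Lemma B.2 (Priors).** *There are $C^1$ probability densities $\varrho$ on $\mathbb R^p$ and $\varpi$ on the symmetric $p\times p$ matrices, supported on $\{|v|\le1\}$ and $\{\|A\|\le1\}$ respectively, such that*

$$\mathbb E_\varrho|\nabla\log\varrho|^2=\pi^2p^2,\qquad \mathbb E_\varpi\|\nabla\log\varpi\|_F^2\le24p^3.$$

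Draw $\theta\sim\varrho$, $b\sim\varrho$ and $A\sim\varpi$ independently. Expectations below include this draw. Let $q_t$ be the queries and $g_t=\nabla f(q_t)+\xi_t$ the answers. Write $\omega_t,\mathcal L_t,\Omega_t$ for the quantities of Lemma B.1 at $u=q_t-\theta$.

The *transcript* at time $n$ consists of the seed and $g_1,\dots,g_n$. It determines the queries and estimates up to time $n$. Given the seed, the joint density of the parameters and answers is proportional to

$$\varrho(\theta)\varrho(b)\varpi(A)\exp\Big(-\frac p2\sum_{t\le n}|g_t-\nabla f_{\theta,A,b}(q_t)|^2\Big).$$

For $\vartheta\in\{\theta,b,A\}$, let $\mathsf s_\vartheta$ be the gradient of its logarithm in $\vartheta$. Let $\Gamma$ be a square-integrable function of the parameters and transcript that is $C^1$ in $\vartheta$ and has bounded divergence. Integration by parts, with the transcript and other parameters fixed, gives

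$$\mathbb E\langle\Gamma,\mathsf s_\vartheta\rangle=-\mathbb E\operatorname{div}_\vartheta\Gamma. \tag{B.4}$$

There is no boundary term, because the priors are $C^1$ with compact support. The scores computed below are square-integrable, which justifies Fubini's theorem.

Fix a small absolute constant $\epsilon\in(0,1)$. Take $N$ large enough that $\epsilon D\ge1$ and $\delta$ is small. Suppose, for a contradiction, that

$$n^2\mathcal E_n\le\epsilon D\quad\text{for all these instances and all }n\in[n_0,n_0+N]. \tag{B.5}$$

The constants $c$ and $C$ below do not depend on $\epsilon$.

**Part 1: Small risk forces nearby queries and a linear expansion.** Put

$$\mathcal R_n=nH(\hat x_n-\theta)+\sum_{t\le n}\xi_t .$$

We show that every $n\in[n_0,n_0+N]$ satisfies

$$\sum_{t\le n}\mathbb E\omega_t\le C\epsilon D,\qquad \mathbb E|\mathcal R_n|^2\le C\epsilon D. \tag{B.6}$$

Let $P_t=H-\nabla^2f(q_t)$. The score in $\theta$ is $-p\Lambda$, where

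$$\Lambda=\sum_{t\le n}(H-P_t)\xi_t-p^{-1}\nabla\log\varrho(\theta).$$

Apply (B.4) to $\Gamma=H^{-2}(\hat x_n-\theta)$. Since $\operatorname{tr}\Sigma=\operatorname{tr}(H^{-2})/p$, we obtain

$$\mathbb E\langle\hat x_n-\theta,H^{-2}\Lambda\rangle=-\mathbb E\operatorname{tr}\Sigma .$$

By (B.2) and $\omega_t\le\delta$, for small $\delta$,

$$\|H^{-2}(H-P_t)\|_F^2=\operatorname{tr}H^{-2}-2\operatorname{tr}(H^{-3}P_t)+\operatorname{tr}(H^{-4}P_t^2)\le\operatorname{tr}H^{-2}-cp\,\omega_t .$$

Martingale orthogonality and Lemma B.2 then give

$$\mathbb E|H^{-2}\Lambda|^2\le n\,\mathbb E\operatorname{tr}\Sigma-c\sum_{t\le n}\mathbb E\omega_t+C.$$

Expanding the square and using (B.5),

$$\mathbb E\big|n(\hat x_n-\theta)+H^{-2}\Lambda\big|^2+c\sum_{t\le n}\mathbb E\omega_t\le\epsilon D+C\le C\epsilon D.$$

This proves the first bound in (B.6). For the second, write

$$\mathcal R_n=H\big(n(\hat x_n-\theta)+H^{-2}\Lambda\big)+H^{-1}\Big(\sum_{t\le n}P_t\xi_t+p^{-1}\nabla\log\varrho(\theta)\Big).$$

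The last term has second moment at most $C\sum_{t\le n}\mathbb E\omega_t^2+C\le C\epsilon D$.

**Part 2: Small risk limits probing.** Take $n=n_0+N$ and put $W=\sum_{t\le n}\mathbb E\omega_t^2$. With the transcript fixed, $\xi_t=g_t-\nabla f_{\theta,A,b}(q_t)$ is affine in $b$. Hence

$$\operatorname{div}_b\mathcal R_n=-\sum_{t\le n}\operatorname{tr}\Omega_t,\qquad \mathsf s_b=p\sum_{t\le n}\Omega_t\xi_t+\nabla\log\varrho(b).$$

By (B.3) and $\omega_t^4\le\delta^2\omega_t^2$, we have $\mathbb E|\mathsf s_b|^2\le Cp^2(\delta^2W+1)$. Apply (B.4) to $\Gamma=\mathcal R_n$, and use Cauchy–Schwarz and (B.6). This gives

$$W^2\le C\epsilon D(\delta^2W+1).$$

Multiplying by $\delta^4$ and using $D\delta^4=p$ gives $(\delta^2W)^2\le Cp(\delta^2W+1)$. Therefore

$$\delta^2W\le Cp. \tag{B.7}$$

**Part 3: Two accurate estimates invert the intervening noise.** The interval $(n_0,n_0+N]$ contains $J$ disjoint blocks of $\tau$ consecutive times. For each of the sums in the first part of (B.6) and in (B.7), at most a third of the blocks exceed three times the average. By (B.1), some block $\mathcal I=(n',n'']$ therefore satisfies

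$$\sum_{t\in\mathcal I}\mathbb E\omega_t\le C\epsilon\sqrt\tau,\qquad \delta^2\sum_{t\in\mathcal I}\mathbb E\omega_t^2\le C. \tag{B.8}$$

Define

$$S=\sum_{t\in\mathcal I}\xi_t,\qquad \tilde S=\sum_{t\in\mathcal I}\big(g_t-\nabla f_{\theta,0,b}(q_t)\big)=S+\sum_{t\in\mathcal I}\mathcal L_tA,$$

$$Z=n''(\hat x_{n''}-\theta)-n'(\hat x_{n'}-\theta),$$

and the event

$$\mathcal A=\Big\{\sum_{t\in\mathcal I}\omega_t\le\sqrt{\epsilon\tau},\ \ |\tilde S|\le5\sqrt\tau\Big\}.$$

The objects $\tilde S$, $Z$ and $\mathcal A$ are determined by $\theta$, $b$ and the transcript at time $n''$. On $\mathcal A$, (B.3) gives

$$|\tilde S-S|\le2\delta\sqrt{\epsilon\tau}. \tag{B.9}$$

Put

$$w=\mathbf 1_{\mathcal A}\frac{\tilde S}{\sqrt\tau},\qquad e=\mathbf 1_{\mathcal A}\frac{Z+\tilde S}{\alpha\delta\sqrt\tau}-Aw .$$

Thus $e$ is the error of an estimate of $Aw$. Since $\mathcal R_{n''}-\mathcal R_{n'}=HZ+S$, on $\mathcal A$ we have

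$$\alpha\delta\sqrt\tau\,e=H^{-1}(\mathcal R_{n''}-\mathcal R_{n'})+H^{-1}(\tilde S-S)+(I-\alpha\delta A-H^{-1})\tilde S .$$

Off $\mathcal A$, we have $e=0$. The last matrix has norm at most $C\delta^2$. So (B.6), (B.9) and $D\le2\delta^2\tau$ imply

$$\|e\|_2\le C(\sqrt\epsilon+\delta). \tag{B.10}$$

We also need a lower bound on $w$. The variable $X=|S|^2/\tau$ has $\mathbb EX=1$ and $\mathbb EX^2\le3$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P(1/4\le X\le16)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.$$

By (B.8), the condition $\sum_{\mathcal I}\omega_t\le\sqrt{\epsilon\tau}$ fails with probability at most $C\sqrt\epsilon$. When it holds, so does (B.9). If also $1/4\le X\le16$ and $\delta\le1/8$, then $\mathcal A$ occurs and $|w|\ge1/4$. Hence

$$\mathbb E|w|^2\ge\tfrac1{16}\big(\tfrac18-C\sqrt\epsilon\big). \tag{B.11}$$

**Part 4: The transcript does not permit this inversion.** Equip the symmetric matrices with the Frobenius inner product. At time $n''$, the score in $A$ is $\mathsf s_A=\mathsf M_0+\mathsf M_1$, where

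$$\mathsf M_0=\nabla\log\varpi(A)+p\sum_{t\le n'}\mathcal L_t^*\xi_t,\qquad \mathsf M_1=p\sum_{t\in\mathcal I}\mathcal L_t^*\xi_t .$$

By (B.3), the adjoint satisfies $\|\mathcal L_t^*\xi\|_F\le2\delta\omega_t|\xi|$. Martingale orthogonality, Lemma B.2, (B.7) and (B.8) give

$$\mathbb E\|\mathsf M_0\|_F^2\le Cp^3,\qquad \mathbb E\|\mathsf M_1\|_F^2\le Cp^2.$$

The vector $S\sim N(0,\tau I/p)$ is independent of $\mathsf M_0$. Consequently,

$$\tau^{-1}\mathbb E|\mathsf M_0S|^2=p^{-1}\mathbb E\|\mathsf M_0\|_F^2\le Cp^2.$$

By (B.9) and $|w|\le5$,

$$|\mathsf s_Aw|\le\tau^{-1/2}|\mathsf M_0S|+2\delta\|\mathsf M_0\|_F+5\|\mathsf M_1\|_F .$$

Since $p\delta^2\le1$, it follows that

$$\|\mathsf s_Aw\|_2\le Cp. \tag{B.12}$$

Now apply (B.4) to $\Gamma=\frac12(ew^\top+we^\top)$. With the transcript, $\theta$ and $b$ fixed, $w$ does not depend on $A$, and the derivative of $e$ in a direction $E$ is $-Ew$. The standard orthonormal basis $(E_i)$ of the symmetric matrices satisfies $\sum_iE_i^2=\frac{p+1}2I$. Therefore

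$$\operatorname{div}_A\Gamma=-\sum_i|E_iw|^2=-\frac{p+1}2|w|^2.$$

Together with (B.10) and (B.12), this gives

$$\frac{p+1}2\,\mathbb E|w|^2=\mathbb E\langle e,\mathsf s_Aw\rangle\le Cp(\sqrt\epsilon+\delta).$$

This contradicts (B.11) when $\epsilon$ is a sufficiently small absolute constant and $N$ exceeds an absolute constant. Hence (B.5) fails. Since $D\ge D_N/2$, Theorem 4.1 follows. ∎

### B.2 Proof of Lemma B.1

Write $s=|v|$. Then

$$\nabla\kappa(v)=\frac{s}{1+s}\,v,\qquad \nabla^2\kappa(v)=\frac s{1+s}I+\frac{vv^\top}{s(1+s)^2},$$

with $\nabla^2\kappa(0)=0$. This Hessian is Lipschitz with an absolute constant. Its eigenvalues lie between $\frac12\min\{s,1\}$ and $2\min\{s,1\}$.

For $j\le3$, the $j$th derivative of $\chi$ has norm at most $C(1+s)^{-2-j}$. By the product rule, the second and third derivatives of $F_{A,b}$ are bounded by an absolute constant. Also $\nabla F_{A,b}(0)=0$ and $\nabla^2F_{A,b}(0)=A$.

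Thus there is an absolute constant $C_0\ge1$ such that both Hessians are $C_0$-Lipschitz and

$$\|\nabla^2F_{A,b}(v)-A\|\le C_0\min\{s,1\}.$$

Take $\lambda=1/(2C_0)$ and $\alpha=\lambda/(4C_0)$. Then $\nabla f(\theta)=0$ and $H=I+\alpha\delta A$. The Hessian of $f$ is Lipschitz with constant $(\lambda+\alpha)C_0\le1$. With $v=u/\delta$,

$$H-\nabla^2f(x)=\delta\big[\lambda\nabla^2\kappa(v)-\alpha(\nabla^2F_{A,b}(v)-A)\big],$$

which proves (B.2).

For small $\delta$, it follows that $\frac12I\preceq\nabla^2f\preceq2I$. The noise is additive, and $\mathbb E|\xi|^4=1+2/p\le3$. So the instance belongs to $\mathcal P_p$.

Differentiating $F_{A,b}$ gives, with $\chi=\chi(v)$,

$$\mathcal L(u)A=\alpha\delta^2\big(\chi Av-\chi^2\langle v,Av\rangle v\big),\qquad \Omega(u)=\alpha\delta^2\big((1-\chi)I+2\chi^2vv^\top\big).$$

Now (B.3) follows from

$$\chi s\le\min\{s,1\},\qquad \tfrac12\min\{s,1\}^2\le\chi s^2=1-\chi\le\min\{s,1\}^2.\qquad∎$$

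### B.3 Proof of Lemma B.2

For $\varrho$, take independent coordinates with density $\sqrt p\cos^2(\pi\sqrt p\,x/2)$ on $|x|\le p^{-1/2}$. Each coordinate has Fisher information $\pi^2p$, which gives the first claim.

For the matrix prior, put $\beta=4p$ and

$$\varpi(A)\propto\det(I-A^2)^\beta\,\mathbf 1\{\|A\|<1\}.$$

The determinant is a polynomial that vanishes on the boundary of the support, and $\beta\ge4$. Hence $\varpi$ is $C^2$, and $\mathcal J=\mathbb E\|\nabla\log\varpi\|_F^2$ is finite.

Let $X_\pm=(I\pm A)^{-1}$, so that $\nabla\log\varpi=\beta(X_+-X_-)$. Since $\int\Delta\varpi=0$,

$$\mathcal J=-\mathbb E\,\Delta\log\varpi=\beta\,\mathbb E\sum_{\pm}\sum_i\operatorname{tr}(X_\pm E_iX_\pm E_i)\le\beta p\,\mathbb E\big(\|X_+\|_F^2+\|X_-\|_F^2\big).$$

Here we used $\operatorname{tr}(XEXE)\le\|XE\|_F^2$ and $\sum_iE_i^2\preceq pI$.

For each eigenvalue $a$ of $A$, one of the positive numbers $x_\pm=1/(1\pm a)$ is at most one. Therefore $x_+^2+x_-^2\le2(x_+-x_-)^2+3$. Summing over the eigenvalues gives

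$$\mathcal J\le\beta p\Big(\frac{2\mathcal J}{\beta^2}+3p\Big)=\frac{\mathcal J}2+12p^3,$$

and so $\mathcal J\le24p^3$. ∎
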